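# The Sample Complexity of Low-rank MDPs up to a Constant Factor, with a Maximum Likelihood Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples does online reinforcement learning need when the transition kernel has rank $d$ and its features are unknown? For discounted problems with $A$ actions and a model class $\mathcal M$, the Rep-UCB algorithm of Uehara, Zhang and Sun finds an $\epsilon$-optimal policy from $\widetilde O(d^4A^2\ln(|\mathcal M|/\delta)/((1-\gamma)^5\epsilon^2))$ transitions. We show that the minimax sample complexity is
$$\Theta\left(\frac{dA\ln(|\mathcal M|/\delta)}{(1-\gamma)^2\epsilon^2}\right),$$
with no hidden logarithm. Our algorithm, Rep-Peak, uses the same maximum likelihood oracle and polynomial additional computation. It explores without knowing the reward or the rank, and the model it learns is accurate in total variation for the trajectories of all policies at once. For finite horizons, it removes all extra logarithmic factors from the best known bounds, due to Huang and Cheng. When the kernel varies with the step, it also saves a factor of the horizon in the confidence term, which answers a question they left open.

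## 1 Introduction

An agent in a large state space has to find a good representation of its states while it is still finding out how to reach them. Low-rank Markov decision processes (MDPs) isolate this difficulty. The kernel factors as $P^\star(s'|s,a)=\mu^\star(s')^\top\phi^\star(s,a)$ with both maps unknown, and the learner has only a class of candidate models.

Uehara et al. (2021) showed that a maximum likelihood (MLE) oracle and an elliptical bonus give a $1/\epsilon^2$ rate, with large powers of the other parameters. Later work lowered these powers. Most recently, Huang and Cheng (2026) gave an MLE-based algorithm for finite horizons that is optimal up to logarithms of the horizon, rank, number of actions, accuracy and class complexity, apart from a gap in the confidence term for step-dependent kernels.

This paper determines the rate up to a universal constant. The logarithm in an elliptical, volumetric or coverability argument comes from summing bonuses over all episodes, and such sums do grow logarithmically. We instead bound the uncertainty at the *last* episode by a contraction. The contraction requires a new exploration objective: the expected *largest* bonus along a trajectory.

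| Setting | Previous bound | This paper | Lower bound |
|---|---|---|---|
| Discounted (transitions) | $\widetilde O\big(\frac{d^4A^2\ln(\lvert\mathcal M\rvert/\delta)}{(1-\gamma)^5\epsilon^2}\big)$, Rep-UCB | $O\big(\frac{dA\ln(\lvert\mathcal M\rvert/\delta)}{(1-\gamma)^2\epsilon^2}\big)$ | matches (Theorem 6) |
| Horizon $H$, one kernel (episodes) | $\widetilde O\big(\frac{H^3dA\ln(\lvert\Theta\rvert/\delta)}{\epsilon^2}\big)$, HC | $O\big(\frac{H^3dA\ln(\lvert\Theta\rvert/\delta)}{\epsilon^2}\big)$ | matches (HC) |
| Horizon $H$, one kernel per step (episodes) | $\widetilde O\big(\frac{H^4dA\ln(\lvert\Theta\rvert/\delta)}{\epsilon^2}\big)$, HC | $O\big(\frac{H^3dA(H\ln\lvert\Theta\rvert+\ln(1/\delta))}{\epsilon^2}\big)$ | within $\ln^2 d$ (HC) |

*Table 1. Guarantees with an MLE oracle. HC is Huang and Cheng (2026), and $\Theta$ is their class of one-step kernels. The return lies in $[0,1]$ in the first row, and each reward lies in $[0,1]$ in the other two.*

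**Contributions.**

1. We improve the main theorem of Uehara et al. (2021) to the optimal rate, for all $\epsilon$ and $\delta$, and output one deterministic stationary policy (Theorem 1). A matching lower bound holds under mild conditions on the parameters (Theorem 6).
2. The same samples give a model that is $\epsilon$-accurate on whole episodes for every history-dependent policy (Theorem 2). The algorithm stops on its own. Its cost adapts to an envelope of the true kernel, whose mass is at most the rank and can be bounded when the rank is infinite.
3. We improve both finite-horizon theorems of Huang and Cheng (Corollary 3).

After rescaling, the polynomial factors in our first row agree with those of Huang and Cheng in the second. For a single kernel, the worst-case gain over their work is therefore the removal of the logarithms, which is all that the lower bounds allow. Our universal constants are large, and we have not optimized them.

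## 2 Related Work

**Online learning in low-rank MDPs.** Version-space methods established that these models are learnable (Jiang et al., 2017; Sun et al., 2019), and optimistic posterior sampling attains linear dependence on $dA$ (Agarwal and Zhang, 2022). These methods need more than an MLE oracle. The MLE line begins with Flambe (Agarwal et al., 2020) and continues with Rep-UCB, RAFFLE (Cheng et al., 2023) and Opt-AC (Huang et al., 2026). RAFFLE is reward-free, and uses $\widetilde O(H^3d^2A(d^2+A)/\epsilon^2)$ episodes for returns in $[0,1]$. In those units we use $O(HdA/\epsilon^2)$, omitting the class and confidence terms from both. Model-free methods such as that of Mhammedi et al. (2023) need no class for $\mu^\star$, and have larger bounds.

The closest work is Huang and Cheng (2026). They maximize the reward plus a function of the probability of an "uncertainty mark", mix in uniform actions, and sum the uncertainties by a volume argument in $\mathbb R^d$. We share their idea of controlling the error of a whole trajectory at once. Our bonus, objective and progress argument are different.

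**Techniques we build on.** The envelope condition below is known as pushforward concentrability or coverability. It follows from low rank by a barycentric spanner argument (Awerbuch and Kleinberg, 2008; Xie and Jiang, 2021). Xie et al. (2023) introduced potentials for individual state-action pairs. Amortila et al. (2024a,b) explore with clipped density ratios, including the ratio of a transition density to an occupancy density. Counting what past policies would have done at the present state comes from Xu and Zeevi (2020). Bounds on total variation through accumulated Hellinger distances are classical (Jacod and Shiryaev, 2003, Chapter V), and our planner is a version of the random discretization of Rust (1997). We prove the forms of these tools that we use.

## 3 Preliminaries

The action set $\mathcal A$ has size $A$. Distributions on the state space $\mathcal S$, including the known initial distribution $d_0$, are written as densities with respect to one $\sigma$-finite measure. We write $x=(s,a)$, and an integral over $x$ includes the sum over actions. The letters $c,C$ denote universal constants. For densities $p,q$, let $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $D^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Then $\mathrm{TV}\le D$ and $D^2\le2$.

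**Episodes.** One protocol covers all our settings. A model $P$ draws $s_1\sim d_0$ and $s_{h+1}\sim P_h(\cdot|x_h)$ for $h=1,\dots,H$. We put $P_0(\cdot|x_0)=d_0$ for a dummy pair $x_0$. Fix weights $1=w_1\ge\dots\ge w_H>0$, and let $\tau=\sum_hw_h$.

For each episode the learner draws an independent length $\ell\le H$ with $\Pr(\ell\ge h)=w_h$. It observes $(x_1,\dots,x_\ell,s_{\ell+1})$ and then resets. Policies may be randomized and depend on the history, but they do not see $\ell$. We write $\mathbb P_P^\pi$ and $\mathbb E_P^\pi$ for the law of an episode and its expectation.

**Definition 1 (Low-rank MDP).** The true model has rank at most $d$ if $P_h^\star(s'|x)=\mu_h^\star(s')^\top\phi_h^\star(x)$ for each $h$, with both maps taking values in $\mathbb R^d$.

No norm bounds are needed. We use the rank only through the following notion.

**Definition 2 (Envelope).** Functions $u_1,\dots,u_H$ form an envelope if $P^\star_{h-1}(\cdot|x)\le u_h$ almost everywhere, for each $h$ and $x$. Its mass is $\kappa=\sum_hw_h\int u_h(s)\,ds\ge1$.

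Rank $d$ gives an envelope with $\kappa\le\tau d$ (Lemma 10). Kernels on $[0,1]$ with densities at most $C$ have $\kappa\le C\tau$, whatever their rank.

**The discounted setting.** This is the setting of Uehara et al. (2021). The kernel is stationary, the reward $r$ is known, and $V^\pi=\mathbb E\sum_{h\ge1}\gamma^{h-1}r(x_h)$. Every trajectory of the true MDP, from any starting pair, has discounted return in $[0,1]$. In particular $|r|\le1$. Other candidate models need not respect this normalization. Sample complexity counts transitions.

**Function approximation and oracles.** The learner has a finite class $\mathcal M$ containing $P^\star$. The MLE oracle returns a member that maximizes the likelihood of the observed transitions. We can evaluate and sample the densities of a fitted model, and we count real arithmetic at unit cost, as Huang and Cheng do. No planning oracle is assumed.

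## 4 Representation Learning in the Online Setting

### 4.1 Algorithm

Episode $i$ is played with a deterministic policy $\pi_i$. Let $a_h^i(s)$ be the action that $\pi_i$ would have taken at step $h$, after the actual history $x^i_1,\dots,x^i_{h-1}$, had the state been $s$. For a model $P$, define the counts before episode $n$ by
$$p^P_{i,h}(s,a)=\mathbf 1\{\ell_i\ge h\}\,P_{h-1}(s|x^i_{h-1})\,\mathbf 1\{a_h^i(s)=a\},\qquad N^P_{n,h}=\sum_{i<n}p^P_{i,h}.$$
Given a scale $k$, the bonus of step $h$ of a new episode and the *peak bonus* of that episode are
$$b^P_{n,h}=\min\left\{1,\ \frac{kw_hP_{h-1}(s_h|x_{h-1})}{N^P_{n,h}(x_h)}\right\},\qquad B_n^P=\max_{h\le\ell}b^P_{n,h}.\tag{1}$$
The bonus is $1$ if the count is zero. A hat on these symbols means $P=\hat P_n$, and a star means $P=P^\star$. Put
$$\hat g_n=\sup_\pi\mathbb E^\pi_{\hat P_n}\hat B_n,\qquad g_n=\sup_\pi\mathbb E^\pi_{P^\star}B_n^\star .$$

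> **Algorithm 1 (Rep-Peak).** Input: $\mathcal M$, weights $(w_h)$, $\epsilon$, $\delta$.
>
> Let $L=\ln(8|\mathcal M|/\delta)$. Let $\zeta=2^{-J}$ be the largest power of two not exceeding $2^{-21}\epsilon$, and let $k=L/\zeta$. For $n=1,2,\dots$:
>
> 1. Compute the MLE $\hat P_n$ from episodes $1,\dots,n-1$.
> 2. Find a deterministic policy $\pi_n$ and a number $v_n$ such that
> $$\mathbb E^{\pi_n}_{\hat P_n}\hat B_n\ge\hat g_n-\zeta,\qquad|v_n-\hat g_n|\le\zeta.\tag{2}$$
> 3. If $v_n\le\epsilon/8$, return $\hat P=\hat P_n$.
> 4. Otherwise, collect episode $n$ with $\pi_n$.

Appendix B implements step 2 in polynomial time, with failure probability $\delta/(4n^2)$.

### 4.2 Analysis

**Theorem 1 (PAC bound for Rep-Peak).** Consider a discounted MDP of rank at most $d$ with $P^\star\in\mathcal M$, and let $\epsilon,\delta\in(0,1)$. Run Rep-Peak with the parameters and the final planning step of Appendix B.2. With probability at least $1-\delta$, it returns a deterministic stationary policy $\hat\pi$ with $\sup_\pi V^\pi-V^{\hat\pi}\le\epsilon$, after at most
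$$C\,\frac{dA\ln(2|\mathcal M|/\delta)}{(1-\gamma)^2\epsilon^2}$$
transitions. Apart from one MLE call per episode, its running time is polynomial in this number.

Theorem 1 follows from a statement that involves neither rewards nor rank.

**Theorem 2 (Accuracy for all policies).** Suppose $P^\star\in\mathcal M$ has an envelope of mass $\kappa$. Let $0<\epsilon\le w_H$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Rep-Peak stops after at most $C\kappa A\ln(2|\mathcal M|/\delta)/\epsilon^2$ episodes, and
$$\sup_\pi\mathrm{TV}\big(\mathbb P^\pi_{\hat P},\mathbb P^\pi_{P^\star}\big)\le\epsilon .$$

**Corollary 3 (Finite horizon).** Suppose the horizon is $H$, the rank is at most $d$, each reward lies in $[0,1]$, and $\epsilon\in(0,1]$. With probability $1-\delta$, an $\epsilon$-optimal deterministic Markov policy is found from $CH^3dA\ln(2|\mathcal M|/\delta)/\epsilon^2$ episodes, using MLE calls and polynomial additional time.

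Taking $|\mathcal M|=|\Theta|$ or $\mathcal M=\Theta^H$ gives the last two rows of Table 1. In the second case the MLE splits into $H$ calls on $\Theta$.

**Highlights of the analysis.** The first step shows that the peak bonus controls the model error, although that error accumulates over all steps. It also shows that the fitted and true exploration objectives agree up to constants.

**Lemma 4 (Peak bonus and model error).** With probability at least $1-\delta/4$, the following hold for all $n$, all $\pi$, and both orderings $(P,Q)$ of $\hat P_n$ and $P^\star$:
$$\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_Q)\le4\,\mathbb E_P^\pi B_n^P+96\zeta,\tag{3}$$
$$\mathbb E^\pi_QB_n^Q\le20\,\mathbb E^\pi_PB_n^P+128\zeta.\tag{4}$$

A maximum suffices because one-step Hellinger errors $D_h$ combine in Euclidean norm along a trajectory, and
$$\Big(\sum_hD_h^2\Big)^{1/2}\le\max_hb_h+\sum_hD_h^2/b_h .$$
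Dividing by the bonus changes the measure from the new episode to the past data. The expectation of the last sum is therefore a training error.

The second step replaces the elliptical potential lemma.

**Lemma 5 (Contraction).** Fix an integer $t\ge1$. Outside an event of probability $2e^{-k}$, if (2) and (4) hold for all $n$, then
$$g_{2t}\le\frac{g_t}{4}+5.2\cdot10^6\,\frac{kA\kappa}{t}+2708\,\zeta .$$

To see why, compare the counts at episode $n\ge t$ with those at episode $t$. Where the regularized count has grown by a large constant factor $\lambda$, the bonus has fallen by that factor. All other steps together collect bonus $O(\lambda kA\kappa)$, however long we continue. The peak bonus is homogeneous, so dividing every bonus by $\lambda$ divides the peak by $\lambda$. This gain absorbs the constants lost in (4). A sum of bonuses truncated at $1$ lacks this property, and so does the probability of at least one mark.

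## 5 A Matching Lower Bound

**Theorem 6 (Lower bound).** There are universal constants $c,C>0$ with the following property. Let $A\ge2$, $C\le d\le2^{1/(1-\gamma)}$, $\epsilon,\delta\in(0,c]$, and $L_0\ge C\ln(dA/(1-\gamma))$. There is a class $\mathcal M$ of stationary models of rank at most $d$, with $\ln|\mathcal M|\le L_0$ and a common reward in $[0,1-\gamma]$, for which the following holds. Any learner that uses at most $T$ transitions, and returns an $\epsilon$-optimal policy with probability $1-\delta$ on every member, has
$$T\ge c\,\frac{dA\,(L_0+\ln(1/\delta))}{(1-\gamma)^2\epsilon^2}.$$

The learner may reset at any time and use unlimited computation. The instance uses the choice between waiting and betting from the finite-horizon lower bound of Huang and Cheng. We add a slow initial state, which makes each bet cost $1/(1-\gamma)$ transitions. Appendix C gives a self-contained proof.

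## 6 Conclusion

The PAC sample complexity of discounted low-rank MDPs is now known up to a universal constant, and maximum likelihood attains it. The same holds for a finite horizon with a single kernel. In the worst case, learning the episode law of every policy costs only a constant factor more than optimizing one known reward. For step-dependent kernels, a factor $\ln^2d$ still separates the upper and lower bounds.

## A Proof of the Statistical Guarantee of Rep-Peak

**Notation.** For the analysis, let the algorithm ignore step 3 and run forever. Note that $kw_h\ge1$, because $w_H\ge\epsilon\ge\zeta$ and $L\ge1$. When $n$ is fixed we drop it from the notation and write
$$D_h^2(x)=D^2\big(\hat P_h(\cdot|x),P_h^\star(\cdot|x)\big),\qquad E_h=\sum_{i<n}\Big(\sqrt{\hat p_{i,h}}-\sqrt{p^\star_{i,h}}\Big)^2 .$$
Thus $D_0=0$. Since $y\le2z+2(\sqrt y-\sqrt z)^2$ for $y,z\ge0$, both orderings $(P,Q)$ of the two models satisfy
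$$N_h^P\le2N_h^Q+2E_h.\tag{5}$$

We start with the standard likelihood argument (see, for example, Agarwal et al., 2020).

**Lemma 7 (MLE guarantee).** With probability at least $1-\delta/4$, for all $n$ and both $P\in\{\hat P_n,P^\star\}$,
$$\sum_h\int E_h\le2L,\qquad\sum_h\int N_h^PD_h^2\le24L .$$

*Proof.* Fix $P'\in\mathcal M$. Over the observed transitions in chronological order, multiply the factors $\sqrt{P'/P^\star}\exp(D^2(P',P^\star)/2)$. The product is a nonnegative supermartingale, because $\int\sqrt{P'P^\star}=1-D^2/2$. By Ville's inequality and a union bound, with probability $1-\delta/8$ it stays below $e^L$ for every $P'$. The likelihood ratio of the MLE to $P^\star$ is at least one, so
$$\sum_{i<n}\sum_{h\le\ell_i}D_h^2(x^i_h)\le2L.\tag{6}$$
The first claim follows, since $\sum_h\int E_h=\sum_{i<n}\sum_{h\le\ell_i}D_{h-1}^2(x^i_{h-1})$.

Next, reveal $\ell_i$ at the start of episode $i$. If $\ell_i\ge h$, the pair $x_h^i$ has conditional density $p^\star_{i,h}$ given everything up to $x^i_{h-1}$. For each $P'$, apply Lemma 11(b) to the halved squared distances at the observed pairs. With probability $1-\delta/8$, this and (6) give $\sum_h\int N_h^\star D_h^2\le2(2L)+4L=8L$. Finally, (5) and $D_h^2\le2$ give $\sum_h\int\hat N_hD_h^2\le16L+8L$. ∎

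**Proof of Lemma 4.** Work on the event of Lemma 7, and fix $n$, $\pi$ and $(P,Q)$. Probabilities and expectations below refer to a new episode drawn from $\mathbb P^\pi_P$.

Put $\rho_h=kw_hP_{h-1}(s_h|x_{h-1})$, which is almost surely positive. The event $\{\ell\ge h\}$ has probability $w_h$ and is independent of the path. Integrating over $s_h$ and bounding each action probability by one, we get for all $f_h\ge0$
$$\mathbb E\sum_{h\le\ell}\frac{f_h(x_h)}{\rho_h}\le\frac1k\sum_h\int f_h.\tag{7}$$
Define
$$Z=\sum_{h\le\ell}D_h^2(x_h),\qquad Y=\sum_{h\le\ell}\frac{N_h^P(x_h)D_h^2(x_h)}{\rho_h}.$$
By (7) and Lemma 7, $\mathbb EY\le24\zeta$. If $B^P<1$, then $b_h^P=\rho_h/N^P_h(x_h)$ at every step, so $Z\le B^PY$. Hence $\min\{1,\sqrt Z\}\le B^P+Y$, and this is trivial when $B^P=1$. Lemma 12 now gives (3).

For (4), we have $B^Q\le16B^P$ unless $B^P<1$ and one of the following happens at some $h\le\ell$:
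$$\text{(i)}\ \ Q_{h-1}(s_h|x_{h-1})>4P_{h-1}(s_h|x_{h-1}),\qquad\text{(ii)}\ \ N_h^Q(x_h)<N_h^P(x_h)/4 .$$

Event (i) is impossible for $h=1$. For $h\ge2$ its conditional probability is at most $D^2_{h-1}(x_{h-1})$, because $q>4p$ implies $p\le(\sqrt q-\sqrt p)^2$. When $b^P_{h-1}<1$, this is at most the term of $Y$ with index $h-1$. So the probability that $B^P<1$ and (i) occurs at some step is at most $\mathbb EY\le24\zeta$.

Event (ii) and (5) imply $N_h^P(x_h)\le4E_h(x_h)$. If also $b_h^P<1$, then $1\le4E_h(x_h)/\rho_h$. By (7) and Lemma 7, this occurs at some step with probability at most $8\zeta$.

Therefore $\mathbb E^\pi_PB^Q\le16\,\mathbb E_P^\pi B^P+32\zeta$. Since $B^Q\in[0,1]$, changing the law from $P$ to $Q$ costs at most the right side of (3). This proves (4). ∎

**Proof of Lemma 5.** Apply (4), then (2), then (4) in the other order. This shows that $\pi_n$ is nearly greedy for the true objective:
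$$g_n\le20\hat g_n+128\zeta\le400\,\mathbb E^{\pi_n}_{P^\star}B^\star_n+2708\zeta.\tag{8}$$

Let $\lambda=1600$, and define functions of $x=(s,a)$ by
$$\theta_h=\lambda\,(N^\star_{t,h}+kw_hu_h),\qquad\bar b_h=\min\{1,\ 2\lambda kw_hu_h/\theta_h\},$$
with $\bar b_h=0$ where $\theta_h=0$. For $n\ge t$, call step $h$ of episode $n$ *fresh* if $N^\star_{n,h}(x_h)<\theta_h(x_h)$. Almost surely $0<P^\star_{h-1}(s_h|x_{h-1})\le u_h(s_h)$. A step that is not fresh therefore has
$$b^\star_{n,h}\le\frac{kw_hP^\star_{h-1}(s_h|x_{h-1})}{\lambda\,(N^\star_{t,h}(x_h)+kw_hu_h(s_h))}\le\frac{b^\star_{t,h}}\lambda .$$
Every step has $b^\star_{n,h}\le b^\star_{t,h}\le\bar b_h(x_h)$, by the inequality $\min\{1,y/z\}\le2y/(y+z)$.

Let $X_{n,h}=\bar b_h(x^n_h)$ if $h\le\ell_n$ and the step is fresh, and let $X_{n,h}=0$ otherwise. Let $R_n=\max_hX_{n,h}$. On episode $n$ we then have $B_n^\star\le B_t^\star/\lambda+R_n$. Write $\mathbb E_n$ for expectation given the earlier episodes and $\pi_1,\dots,\pi_n$. It follows that
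$$\mathbb E^{\pi_n}_{P^\star}B_n^\star\le g_t/\lambda+\mathbb E_nR_n.\tag{9}$$

It remains to bound $\sum_n\mathbb E_nR_n$. Given $\ell_n$ and everything up to $x^n_{h-1}$, the mean of $X_{n,h}$ is $\int p^\star_{n,h}\mathbf 1\{N^\star_{n,h}<\theta_h\}\bar b_h$. At almost every $x$, the count grows by increments $p^\star_{n,h}\le u_h$. Hence
$$\sum_{n\ge t}p^\star_{n,h}\mathbf 1\{N^\star_{n,h}<\theta_h\}\le\theta_h+u_h .$$
Using $kw_h\ge1$, these conditional means sum to at most
$$\sum_h\int(\theta_h+u_h)\bar b_h\le A\sum_h(2\lambda kw_h+1)\int u_h(s)\,ds\le(2\lambda+1)kA\kappa .$$
Apply Lemma 11(a) to $(X_{n,h})$ step by step, and Lemma 11(b) to $(R_n)$ episode by episode, both with $y=k$. With probability $1-2e^{-k}$,
$$\sum_{n=t}^{2t-1}\mathbb E_nR_n\le2\sum_{n=t}^{2t-1}\sum_hX_{n,h}+2k\le4(2\lambda+1)kA\kappa+4k\le12808\,kA\kappa .$$
Counts only grow, so $g_n$ is nonincreasing. Summing (8) and (9) over $t\le n<2t$ gives
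$$t\,g_{2t}\le t\,g_t/4+400\cdot12808\,kA\kappa+2708\,\zeta t .$$
Dividing by $t$ proves the lemma. ∎

**Proof of Theorem 2.** Let $t_j=2^j\lceil2\cdot10^4kA\kappa\rceil$, and apply Lemma 5 at $t_0,\dots,t_{J-1}$. Since $k=2^JL$, these applications fail with total probability at most $2Je^{-k}\le2e^{-L}\le\delta/4$. Lemma 4 fails with probability at most $\delta/4$, and the planner with probability at most $\sum_n\delta/(4n^2)\le\delta/2$. Assume that nothing fails.

For $j<J$ we have $\zeta\le2^{-j}$, so
$$g_{t_{j+1}}\le g_{t_j}/4+3000\cdot2^{-j}.$$
Starting from $g_{t_0}\le1$, induction gives $g_{t_j}\le12000\cdot2^{-j}$. At $n=t_J$, (2) and (4) yield
$$v_n\le20g_n+129\zeta<2^{18}\zeta\le\epsilon/8 .$$
So the algorithm stops by episode $t_J=O(\kappa AL/\epsilon^2)$. When it stops, $\hat g_n\le\epsilon/8+\zeta$. Then (3) with $P=\hat P_n$ bounds the total variation of every policy by $\epsilon/2+100\zeta\le\epsilon$. ∎

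## B Planning, and Proofs of the PAC Bounds

### B.1 Planning in polynomial time

At round $n$, define
$$\bar N(s)=d_0(s)+\sum_{h,a}\hat N_{n,h}(s,a),\qquad\tilde P_h(s|x)=\hat P_h(s|x)\,\mathbf 1\{\hat P_h(s|x)\le\bar N(s)\}.$$
The function $\bar N$ is a sum of $\bar n\le nH$ known densities, so we can evaluate it and sample from $\bar N/\bar n$. Since $kw_h\ge1$, a transition deleted from $\hat P$ has bonus $1$ whichever action follows it.

All our planning problems take the form
$$W^{(0)}=0,\qquad W^{(j)}(x,y)=\int p_j(s|x)\,\Psi_j\big(x,y,s,W^{(j-1)}((s,\cdot),\cdot)\big)\,ds,\qquad j\le m.\tag{10}$$
Here $y$ ranges over a finite set $\mathcal Y$, and each $p_j(\cdot|x)\le\bar N$ is a sub-probability density. Each $\Psi_j$ takes values in $[0,1]$ and is $1$-Lipschitz in its last argument for the maximum norm.

**Lemma 8 (Sampled dynamic programming).** Let $\xi,\delta'\in(0,1)$. With $\mathrm{poly}(m,\bar n,A,|\mathcal Y|,1/\xi,\ln(1/\delta'))$ operations and evaluations of $p_j$ and $\Psi_j$, one can build functions $\hat W^{(j)}$ with values in $[0,1]$ and evaluate them at any point. Call $s$ *bad* if $|\hat W^{(j)}-W^{(j)}|((s,a),y)>\xi$ for some $j,a,y$. With probability $1-\delta'$, we have $\int_{\rm bad}\bar N\le\xi$, and the estimates at $x_0$ are within $\xi$.

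*Proof.* For each $j$, draw independent points $z_{j,1},\dots,z_{j,R}$ from $\bar N/\bar n$. Give them weights
$$\omega_l(x)=\frac{\bar n\,p_j(z_{j,l}|x)}{R\,\bar N(z_{j,l})}\in[0,\bar n/R].$$
Define $\hat W^{(j)}$ by replacing the integral in (10) with the weighted sum, divided by $\max\{1,\sum_l\omega_l(x)\}$, and using $\hat W^{(j-1)}$ inside. Store the values at the sampled points.

Fix $(x,y)$. Consider $\sum_l\omega_l$ and $\sum_l\omega_l\Psi_j$, the latter with the exact $W^{(j-1)}$ inside. By Hoeffding's inequality, both are within $\xi/(2m)$ of their means except with probability $\alpha=4\exp(-R\xi^2/(2m^2\bar n^2))$. The normalized sum is then within $\xi/m$ of $W^{(j)}(x,y)$. Its weights sum to at most one, so substituting $\hat W^{(j-1)}$ adds at most the largest error of $\hat W^{(j-1)}$ at the points $z_{j,l}$.

Apply this at the pairs $(z_{j+1,l},a)$, which are independent of the level-$j$ sample, and at the pairs of one fixed state $s$. By induction on $j$, the state $s$ is bad with probability at most $m(R+1)A|\mathcal Y|\alpha$. The same bound holds at $x_0$. A polynomial $R$ makes it at most $\xi\delta'/(2\bar n)$. Fubini's theorem and Markov's inequality finish the proof. ∎

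**Lemma 9 (Exploration planner).** Step 2 of Algorithm 1 can be performed with failure probability $\delta/(4n^2)$ in time $\mathrm{poly}(n,H,A,1/\epsilon,\ln(1/\delta))$.

*Proof.* Round each bonus up to the grid $\mathcal Y=\{0,\zeta/4,\dots,1\}$, and let $y$ record the running maximum. We minimize the expected final value of $1-y$. Put $\beta_h=w_{h+1}/w_h$, with $w_{H+1}=0$. The optimal cost given $\ell\ge h$ satisfies $W_H=0$ and
$$W_{h-1}(x,y)=\int\hat P_{h-1}(s|x)\min_a\big\{(1-\beta_h)(1-y')+\beta_hW_h((s,a),y')\big\}\,ds,$$
where $y'$ is the maximum of $y$ and the rounded bonus of $(x,s,a)$.

We have $W_h(\cdot,1)=0$, so the integrand vanishes on deleted transitions. We may thus replace $\hat P$ by $\tilde P$, which gives the form (10). Apply Lemma 8 with $\xi=\zeta/(4H)$. Let $v_n=1-\hat W_0(x_0,0)$, and let $\pi_n$ choose the minimizing action with $\hat W$ in place of $W$, breaking ties in a fixed order.

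Once the sampled points are stored, $\pi_n$ is deterministic. Each decision loses at most $2\xi$ at a good state and at most $1$ at a bad state. A retained transition enters a bad state with probability at most $\xi$. The total loss is at most $3H\xi$, and rounding adds $\zeta/4$. This proves (2).

It remains to evaluate the counts. For a given $s$, compute the actions $a_h^i(s)$ in the order $i=1,2,\dots$. The bonuses of round $i$ at $s$ need only the actions already computed at this same $s$. The values $\hat W$ of round $i$ at $s$ need only density evaluations, together with the counts and values stored at that round's sampled points. The work is therefore polynomial. ∎

Suppose Rep-Peak is run with accuracy $\eta$ and succeeds. Complete the final $\tilde P$ by sending the deleted mass to an absorbing state with reward zero. Under any policy, a deleted transition occurs among $x_1,\dots,x_\ell$ with $\hat P$-probability at most $\hat g_n\le\eta$. Hence
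$$\text{for every }\pi,\text{ the laws of }(x_1,\dots,x_\ell)\text{ under }\tilde P\text{ and }P^\star\text{ are within }2\eta\text{ in TV.}\tag{11}$$

### B.2 Proof of Theorem 1

**Parameters and sample size.** Let $\eta=\epsilon/35$ and $\beta=\sqrt\gamma$. Let $H$ be the largest integer with $\beta^{H-1}\ge\eta$, so that $\gamma^H<\eta$. Run Rep-Peak with weights $w_h=\beta^{h-1}$, accuracy $\eta$ and confidence $\delta/3$.

We have $\tau\le1/(1-\beta)\le2/(1-\gamma)$. By Theorem 2 and Lemma 10, the number of episodes is at most
$$K=\left\lceil\frac{CdA\ln(2|\mathcal M|/\delta)}{(1-\gamma)\epsilon^2}\right\rceil .$$
The lengths are independent and dominated by geometric variables of mean $1/(1-\beta)$. By a Chernoff bound, the first $K$ of them total $O(K/(1-\gamma))$, except with probability $e^{-K/4}\le\delta/3$.

**The policy.** Let $U$ be the fixed point of the contraction
$$U(s)=\operatorname{clip}_{[0,1]}\max_aQ(s,a),\qquad Q=r+\gamma\tilde PU .$$
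The iteration $W^{(j)}=\tilde P\operatorname{clip}_{[0,1]}\max_a(r+\gamma W^{(j-1)})$ has the form (10), and $W^{(j)}$ is within $\gamma^j$ of $\tilde PU$. Take $\xi=(1-\gamma)\eta/7$ and $m=\lceil\ln(1/\xi)/(1-\gamma)\rceil$. Apply Lemma 8 with $\delta'=\delta/3$, and let $\hat\pi$ be greedy for $r+\gamma\hat W^{(m)}$.

The loss $\max_aQ(s,a)-Q(s,\hat\pi(s))$ is at most $4\xi$ at good states and at most $3$ at bad states. Under $\tilde P$, each state is bad with probability at most $\xi$. So the expected discounted sum of these losses under $\tilde P$ is at most $7\xi/(1-\gamma)=\eta$.

**Comparing the two models.** Write $r_h=r(x_h)$ and $S_h=\sum_{i<h}\beta^{i-1}r_i$. Let $\sigma_0$ be the first $h$ with $|S_h|>2$, or $H+1$ if that is smaller. Under $P^\star$, the discounted tail returns $G_i$ lie in $[0,1]$ and satisfy $r_i=G_i-\beta^2G_{i+1}$. For $h\ge2$ this gives
$$S_h=G_1+\sum_{i=2}^{h-1}(\beta^{i-1}-\beta^i)G_i-\beta^hG_h\in[-1,2].$$
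So $\sigma_0=H+1$ under $P^\star$.

For a stopping time $\sigma\le\sigma_0$, define
$$X_\sigma=\sum_{h<\sigma}\gamma^{h-1}r_h+\mathbf 1\{\sigma\le H\}\gamma^{\sigma-1}U(s_\sigma).$$
Since $\Pr(\ell\ge h)=\beta^{h-1}$ for $h\le H$, in either model $X_\sigma$ has the same mean as
$$\sum_{h<\sigma,\ h\le\ell}\beta^{h-1}r_h+\mathbf 1\{\sigma\le\ell\}\beta^{\sigma-1}U(s_\sigma).$$
This is a function of $(x_1,\dots,x_\ell)$ with values in $[-4,4]$. By (11), the means of $X_\sigma$ under $\tilde P$ and $P^\star$ differ by at most $16\eta$, for every policy.

**Conclusion.** Take any policy $\pi$, and stop at $\sigma_0$ or at the first state with $U=1$, whichever comes first. Before stopping, $U(s_h)\ge Q(x_h)$. Under $P^\star$, the variable $X_\sigma$ is at least the full return minus $\gamma^H$. Hence
$$\mathbb E_{d_0}U\ge\mathbb E^\pi_{\tilde P}X_\sigma\ge\mathbb E^\pi_{P^\star}X_\sigma-16\eta\ge V^\pi-17\eta .$$

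Now take $\hat\pi$, and stop at $\sigma_0$ or at the first state with $U=0$. Before stopping, $U(s_h)\le\max_aQ(s_h,a)$. Under $P^\star$, the variable $X_\sigma$ is at most the full return. Hence
$$\mathbb E_{d_0}U\le\mathbb E^{\hat\pi}_{\tilde P}X_\sigma+\gamma^H+\eta\le V^{\hat\pi}+18\eta .$$
Together these give $V^\pi-V^{\hat\pi}\le35\eta=\epsilon$. ∎

### B.3 Proof of Corollary 3

Run Rep-Peak with $w_h=1$, accuracy $\eta=\epsilon/(5H)$ and confidence $\delta/2$. Since $\kappa\le Hd$, Theorem 2 gives the stated number of episodes. Apply Lemma 8, with $\xi=\eta/(3H)$ and $\delta'=\delta/2$, to
$$W_{h-1}=\tilde P_{h-1}\min\{1,\max_a(r_h/H+W_h)\},\qquad W_H=0 .$$
The minimum does not change the exact values. As in Lemma 9, the greedy policy loses at most $3H\xi=\eta$ in these units, so it is $H\eta$-optimal in $\tilde P$. By (11), it is $5H\eta$-optimal in $P^\star$. ∎

## C Proof of the Lower Bound

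**The instance.** Let $m$ be the largest power of two with $2m+2\le d$. Put
$$M=\lfloor e^{L_0/2}\rfloor,\qquad q=\frac{1-\gamma}{A-1},\qquad\Delta=144\epsilon\le\frac14 .$$
The actions are $0,\dots,A-1$, and the states are arranged as follows.

- The initial state repeats with probability $\gamma$. Otherwise it moves to the root of a binary tree.
- In the tree, action $0$ goes left and the other actions go right. The $m$ leaves are *rooms*.
- Each transition into room $j$ produces a state $(j,z)$ with a fresh vector $z\in\{0,\dots,A-1\}^M$. Its coordinates are independent, with $\Pr(z_i=a)=q$ for each $a\ne0$.
- In a room, action $0$ re-enters that room. Any other action is a *bet*, which leads to one of two absorbing states, win or lose.

The reward is $1-\gamma$ at win, $0$ at lose, and $(1-\gamma)/2$ elsewhere. Let $\psi_i(z,a)=\mathbf 1\{z_i=a\}-q$. In model $(j,i)$, a bet $a$ at $(j,z)$ wins with probability $\frac12+\Delta\psi_i(z,a)$, and bets in other rooms are fair. In a reference model, denoted by the subscript $0$, all bets are fair.

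There are $mM\le e^{L_0}$ models. Each next-state law is a mixture of the same $2m+2$ distributions, so the rank is at most $d$. With the mixture weights as features, the norm conditions of Uehara et al. (2021) also hold.

**Good policies find the room.** In model $(j,i)$, the value of a policy is $\frac12$ plus the expectation of $\gamma^h\Delta\psi_i(z,a)$ on the event that it bets in room $j$, where $h$ is the step of the bet. Consider going to room $j$, waiting until $z_i\ne0$, and betting $z_i$. The hypotheses give $\gamma\ge\frac12$ and $\gamma^{\log_2m}\ge\frac14$. This policy therefore gains
$$\Big(\frac\gamma{1+\gamma}\Big)^2\gamma^{\log_2m}(1-q)\Delta\ge\frac{\Delta}{72}=2\epsilon .$$
So an $\epsilon$-optimal policy bets in room $j$ with probability at least $1/144$. For a fixed policy this probability does not depend on the model. Let $G_j$ be the event that the learner's output has this property, and let $n_j$ be the number of bets that the learner makes in room $j$.

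We have $\sum_j\mathbb P_0(G_j)\le144$. Each bet needs its own exit from the initial state, so $\sum_j\mathbb E_0n_j\le(1-\gamma)T$. As $m$ is large, some room $j$ satisfies
$$\mathbb E_0n_j\le\frac{3(1-\gamma)T}m,\qquad\mathbb P_0(G_j)\le\frac18,\qquad\mathbb P_{j,i}(G_j)\ge1-\delta\ \text{ for all }i.\tag{12}$$
Fix this room, and put $I=\Delta^2Tq(1-\gamma)/m$. It suffices to show that $I\ge c\ln(1/\delta)$ and $I\ge c\ln M$. By the hypothesis on $L_0$, we may assume that $M$ is large and that $m/(q(1-\gamma))\le M^{1/16}$.

We use two estimates. If $y_1,\dots,y_M\in[0,Y]$ are fixed before $z$ is drawn, summing variances over $a\ne0$ gives
$$\mathbb E\max_{a\neq0}\Big(\frac1M\sum_iy_i\psi_i(z,a)\Big)^2\le\frac{Y^2}M.\tag{13}$$
Also $\psi_i^2=q(1-q)+(1-2q)\psi_i$, so
$$\frac1M\sum_iy_i\psi_i^2\le\frac qM\sum_iy_i+\Big|\frac1M\sum_iy_i\psi_i\Big|.\tag{14}$$
The learner sees $z$ before deciding whether to bet, so we charge the error in (13) at all $T$ steps.

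**The confidence term.** A bet in room $j$ contributes at most $4\Delta^2\psi_i^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,i})$. By (12)–(14),
$$\frac1M\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,i})\le4\Delta^2\big(q\,\mathbb E_0n_j+T/\sqrt M\big)\le16I .$$
Data processing with the event $G_j$ shows that each divergence is at least $\frac78\ln(1/\delta)-\ln2$. Thus $I\ge c\ln(1/\delta)$.

**The class-size term.** Suppose that $I\le(\ln M)/3200$. Then $\Delta^2T\le M^{1/8}$. Let $n_0=\lceil24(1-\gamma)T/m\rceil$ and $F=G_j^c\cap\{n_j\le n_0\}$. By (12) and Markov's inequality, $\mathbb P_0(F)\ge3/4$.

Start each $\Lambda_i$ at $1$. At each of the first $n_0$ bets in room $j$, multiply it by $1+2\Delta\psi_i$ after a win and by $1-2\Delta\psi_i$ after a loss. Freeze it permanently once it exceeds $M^{1/8}$. Each $\Lambda_i$ is then a $\mathbb P_0$-martingale bounded by $2M^{1/8}$. Let $\bar\Lambda$ and $S$ be the averages over $i$ of $\Lambda_i$ and $\Lambda_i^2$.

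By (13) and the orthogonality of martingale increments, the final value of $\bar\Lambda$ satisfies
$$\mathbb E_0(\bar\Lambda-1)^2\le16\Delta^2TM^{-3/4}\le16M^{-5/8}.$$
Next, divide $S$ by $1+4\Delta^2q$ once for each of these bets made so far. Apply (13) and (14) with $y_i=\Lambda_i^2$ for unfrozen $i$ and $y_i=0$ otherwise. They show that the expectation of the resulting process grows by at most $16\Delta^2M^{-1/4}$ per step. Since $\Delta^2qn_0\le24I+1$,
$$\mathbb E_0S\le e^{4\Delta^2qn_0}\big(1+16\Delta^2TM^{-1/4}\big)\le2M^{1/16}.$$

On $F\cap\{\Lambda_i\le M^{1/8}\}$, the final $\Lambda_i$ equals the likelihood ratio of $\mathbb P_{j,i}$ to $\mathbb P_0$. Consequently,
$$\delta\ge\frac1M\sum_i\mathbb P_{j,i}(F)\ge\mathbb E_0[\mathbf 1_F\bar\Lambda]-\frac{\mathbb E_0S}{M^{1/8}}\ge\frac34-4M^{-5/16}-2M^{-1/16}>\frac12 .$$
This contradiction shows that $I>(\ln M)/3200$, and Theorem 6 follows. ∎

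## D Auxiliary Lemmas

**Lemma 10 (Rank bounds the envelope).** For a kernel of rank at most $d$, there is a function $u$ with $\int u\le d$ such that $P(\cdot|x)\le u$ almost everywhere, for each $x$.

*Proof.* The densities $P(\cdot|x)$ span a subspace of $L^1$ of dimension $d'\le d$. Their closure is compact and consists of densities. Choose $q_1,\dots,q_{d'}$ in the closure to maximize the absolute determinant in a fixed basis. By Cramer's rule, each $P(\cdot|x)$ is a combination of the $q_i$ with coefficients in $[-1,1]$. Take $u=\sum_iq_i$. ∎

**Lemma 11 (Multiplicative concentration).** Let $X_i\in[0,1]$ be adapted, with conditional means $m_i$, and let $y>0$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-y}$:
$$\text{(a)}\ \sum_{i\le n}X_i\le2\sum_{i\le n}m_i+y,\qquad\text{(b)}\ \sum_{i\le n}m_i\le2\sum_{i\le n}X_i+2y .$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(X_i-2m_i)$ and $\exp\sum(m_i/2-X_i)$ are supermartingales. Apply Ville's inequality. ∎

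**Lemma 12 (Simulation lemma in Euclidean norm).** For models $P,Q$, let $Z=\sum_{h\le\ell}D^2(P_h(\cdot|x_h),Q_h(\cdot|x_h))$. For every policy,
$$\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_Q)\le4\,\mathbb E_P^\pi\min\{1,\sqrt Z\}.$$

*Proof.* It is enough to treat a fixed $\ell$ and then average.

First consider any two finite sequential laws whose one-step squared Hellinger distances sum to at most $v$ on every path. Their affinity $\int\sqrt{pq}$ is at least $1-v/2$. Indeed, if the first step has squared distance $v_1$, induction on the number of steps bounds the affinity below by $(1-v_1/2)(1-(v-v_1)/2)\ge1-v/2$. Their total variation distance is therefore at most $\sqrt v$.

Let $Z_h$ be the partial sum of $Z$ through step $h$. It is known before $s_{h+1}$ is drawn. For $j\ge0$, let $\mathbb H_j$ be the law that follows $\pi$ and draws $s_{h+1}$ from $P_h$ if $Z_h\le4^{-j}$, and from $Q_h$ otherwise. Then
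$$\mathrm{TV}(\mathbb P^\pi_P,\mathbb H_0)\le\mathbb P^\pi_P(Z>1),\qquad\mathrm{TV}(\mathbb H_j,\mathbb P^\pi_Q)\le2^{-j}.$$

The laws $\mathbb H_{j-1}$ and $\mathbb H_j$ both agree with $\mathbb P_P^\pi$ until $Z_h$ first exceeds $4^{-j}$. After that they differ only at steps with $Z_h\le4^{1-j}$, and the squared distances of those steps sum to at most $4^{1-j}$. Conditioning on the history at the first exceedance gives
$$\mathrm{TV}(\mathbb H_{j-1},\mathbb H_j)\le2^{1-j}\,\mathbb P^\pi_P(\sqrt Z>2^{-j}).$$
The triangle inequality finishes the proof, because for every $z\ge0$,
$$\mathbf 1\{z>1\}+\sum_{j\ge1}2^{1-j}\mathbf 1\{z>2^{-j}\}\le4\min\{1,z\}.$$
∎
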